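# The Computational Cost of Choosing Covariates from Observational and Experimental Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial can be used to check whether covariates that it never recorded form an adjustment set. The Overlap algorithm of Triantafillou, Jabbari and Cooper (2023) applies this check to exponentially many sets. We determine how much of this search can be avoided if the goal is to predict post-intervention outcomes within five percentage points of the accuracy of the best adjustment set. We assume $n$ binary covariates, binary treatment and outcome, bounded propensities, query access to observational probabilities, and that invalid sets fail the check by a margin $\gamma$. The answer depends on $k=\min(n,\kappa/\gamma)$, where $\kappa$ measures how much information the covariates duplicate. For a trial that records only treatment and outcome, $O(\gamma^{-2})$ patients and time $2^{O(k\log(4n/k))}\mathrm{poly}(1/\gamma)$ suffice. Under randomized Gap-ETH, this exponent is optimal up to a constant factor for $\kappa\ge3$ and small $\gamma$. Under randomized SETH and with $\kappa$ unrestricted, for every $\delta>0$ there is a constant margin at which time $2^{(1-\delta)n}$ does not suffice. This last bound holds even if the trial records every covariate but one.

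## 1 INTRODUCTION

Personalized treatment requires a prediction of the outcome $Y$ under an intervention on a treatment $X$, given a patient's covariates. Two sources of data are typically available:

1. A large observational data set $D_o$, which records $X$, $Y$ and pre-treatment covariates $\mathbf V$, and may be confounded.
2. A small trial $D_e$ from the same population, which randomizes $X$ and records only $\mathbf V_b\subseteq\mathbf V$.

Triantafillou et al. (2023) observed that $D_e$ can test a set $\mathbf Z$ even when $\mathbf Z\not\subseteq\mathbf V_b$. If $\mathbf Z$ is an adjustment set, then adjusting for it in $D_o$ must reproduce the trial. Their algorithm, Overlap, scores every subset of the Markov boundary of $Y$ in this way and keeps the most predictive one. They name the cost of this enumeration as a limitation to be addressed. We ask how far any method can reduce it.

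Two scenarios show what is at stake. Suppose the records indicate that, in most of the population, treatment helps when $W=0$ and harms when $W=1$. The trial did not record $W$. In the first scenario $W$ is a confounder, $X\leftarrow W\to Y$, and the pattern is real. In the second it is a collider, $X\leftrightarrow W\leftrightarrow Y$, and the true pattern is the reverse. The average outcomes in the trial can separate the two. With many covariates, however, those averages reflect the roles of all of them together, and the role of $W$ has to be decoded.

We use the assumptions of Section 2, with margin $\gamma$, redundancy $\kappa$ and $k=\min(n,\kappa/\gamma)$. Our contributions are:

1. We show that a maximal adjustment set omits at most $16\kappa/\gamma$ unrecorded covariates. When the trial records a bounded number of covariates, only $2^{O(k\log(4n/k))}$ sets need to be scored.
2. Under randomized Gap-ETH, we prove a matching lower bound on running time for $\mathbf V_b=\emptyset$, $\kappa\ge3$ and small $\gamma$. It covers all predictors, including those that never select a set.
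3. Under randomized SETH, we show that without a bound on $\kappa$, no base smaller than 2 works for all constant margins. One unrecorded covariate is enough for this.

Section 2 defines the problem and Section 3 states the results. Section 4 reviews related work, and Section 5 works out some parameter regimes. The proofs are in the Appendix.

## 2 PRELIMINARIES

Let $X,Y\in\{-1,+1\}$, let $\mathbf V$ consist of $n$ binary non-descendants of $X$, and put $\mathbf V_o=\mathbf V\setminus\mathbf V_b$. The data come from an unknown causal Bayesian network with latent variables. Its latent projection is $\mathcal G$ and its observational distribution is $P$. We write $Y_x$ for the outcome under $do(X=x)$. The trial assigns $X$ uniformly. Logarithms and information quantities are in base 2.

An *adjustment set* is a set $\mathbf Z\subseteq\mathbf V$ that blocks all backdoor paths from $X$ to $Y$. For any $\mathbf Z$, put $\mathbf Z_b=\mathbf Z\cap\mathbf V_b$ and

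$$\mu_x(\mathbf Z)=\mathbb E[Y\mid X=x,\mathbf Z],\qquad \psi_x(\mathbf Z)=\mathbb E\,\mu_x(\mathbf Z).$$

Adjustment sets satisfy $\mu_x(\mathbf Z)=\mathbb E[Y_x\mid\mathbf Z]$. The identity that Overlap tests is $\Delta(\mathbf Z)=0$, where

$$\Delta(\mathbf Z)=\max_x\ \mathbb E\,\Big|\mathbb E[Y_x\mid\mathbf Z_b]-\mathbb E[\mu_x(\mathbf Z)\mid\mathbf Z_b]\Big|\ \ge\ \max_x|\mathbb EY_x-\psi_x(\mathbf Z)|.\tag{1}$$

**Definition 1 (Redundancy).** $\displaystyle \kappa(P)=\max_{\mathbf S\subseteq\mathbf V}\sum_{W\in\mathbf V\setminus\mathbf S}I(W;X,Y\mid\mathbf S).$

Always $\kappa(P)\le n$. Independent covariates have $\kappa(P)\le2$, and independent clusters of at most $s$ covariates have $\kappa(P)\le 2s$ (Lemma 5).

**Assumption 1 (The class $\mathcal M(n,\kappa,\gamma)$).**

- (a) $P$ is strictly positive and a perfect map for $\mathcal G$, and $P(x\mid\mathbf v)\ge1/4$ for all $x,\mathbf v$.
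- (b) An adjustment set exists.
- (c) $\Delta(\mathbf Z)\ge\gamma$ whenever $\mathbf Z$ is not an adjustment set.
- (d) $\kappa(P)\le\kappa$.

Part (c) is the adjustment faithfulness assumption of Triantafillou et al. (2023), with a margin. Part (d) is vacuous when $\kappa=n$.

**The prediction problem.** A randomized algorithm receives $n,\kappa,\gamma$ and $\mathbf V_b$. It can draw observational and trial records. It can also make *inference queries*: at cost $t$, it obtains any marginal probability of $P$ with an arbitrary error of at most $2^{-t}$. These queries idealize the Bayesian network that Overlap learns from a large $D_o$. Finally, the algorithm receives a new patient's covariates and a uniformly random $x$, and guesses $Y_x$. Running time includes all these steps.

The best rule based on an adjustment set $\mathbf Z$ guesses the sign of $\mu_x(\mathbf Z)$. Its accuracy, which is one of Overlap's criteria, is

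$$\mathrm{Acc}(\mathbf Z)=\tfrac12+\tfrac14\sum_x\mathbb E|\mu_x(\mathbf Z)|.$$

Let $\mathrm{Acc}^*$ be the maximum over adjustment sets. An algorithm is *$\varepsilon$-competitive* if, in every model of the class, its guess is correct with probability at least $\mathrm{Acc}^*-\varepsilon$.

**Complexity hypotheses.** Both refer to bounded-error randomized algorithms.

- *Gap-ETH* (Dinur, 2016; Manurangsi and Raghavendra, 2017). There are $c_0,\varepsilon_0\in(0,1)$ for which the following cannot be done in time $O(2^{c_0L})$. Given a 3-CNF with at most $L$ variables and at most $L$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates more than $\varepsilon_0L$ clauses.
- *SETH* (Impagliazzo and Paturi, 2001). For every $\delta>0$ there is a $w$ such that $w$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$.

## 3 THE COST OF THE SEARCH

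Throughout, we write

$$k=\min(n,\kappa/\gamma),\qquad \mathcal E=k\log(4n/k).$$

### 3.1 Scoring Fewer Sets

Adding an unrecorded covariate to an adjustment set changes the adjusted mean only through a product: its association with treatment times its association with outcome. Mutual information bounds this product. Few covariates can therefore be detectably harmful at the same time, and the search can stay close to the full set.

**Algorithm 1.**

1. List all $\mathbf Z$ with $|\mathbf V_o\setminus\mathbf Z|\le16\kappa/\gamma$.
2. Estimate $\Delta(\mathbf Z)$ for each listed set, and keep those with estimate below $\gamma/2$.
3. Predict with the kept set that has the largest estimated $\mathrm{Acc}(\mathbf Z)$.

**Theorem 1.** *In $\mathcal M(n,\kappa,\gamma)$, every inclusion-maximal adjustment set $\mathbf S$ has $|\mathbf V_o\setminus\mathbf S|\le16\kappa/\gamma$. For every $\varepsilon\in(0,1)$, Algorithm 1 is $\varepsilon$-competitive with $O(2^{|\mathbf V_b|}/(\varepsilon\gamma)^2)$ trial patients. Its running time is*

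$$\min(2^n,2^{16\mathcal E})\cdot\mathrm{poly}(n,2^{|\mathbf V_b|},1/\gamma,1/\varepsilon).$$

### 3.2 Lower Bounds

In the next two theorems, $\kappa=\kappa(n)$ and $\gamma=\gamma(n)$ are positive rationals computable in time $O(n^2)$.

**Theorem 2.** *Assume randomized Gap-ETH. There are constants $c,\gamma_0>0$ with the following property. Let $\mathbf V_b=\emptyset$, $\kappa\ge3$, $\gamma\le\gamma_0$ and $k(n+1)\le2k(n)$. Then no $\frac1{20}$-competitive algorithm for $\mathcal M(n,\kappa,\gamma)$ runs in time $O(2^{c\mathcal E})$.*

The condition on $k(n+1)$ only excludes erratic parameter sequences. If also $\gamma\ge2^{-n}$, Theorems 1 and 2 show that the optimal running time is

$$2^{\Theta(k\log(4n/k))}.$$

The next theorem identifies the base of the exponential when $\kappa/\gamma$ is a large multiple of $n$.

**Theorem 3.** *Assume randomized SETH. For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If $C_\delta\le\kappa\le n$ and $\gamma\le\kappa/(C_\delta n)$ for large $n$, then no $\frac1{20}$-competitive algorithm for $\mathcal M(n,\kappa,\gamma)$ runs in time $O(2^{(1-\delta)n})$. This holds both for $\mathbf V_b=\emptyset$ and for $|\mathbf V_o|=1$.*

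In particular, we may take $\kappa=n$ and the constant margin $\gamma=1/C_\delta$. The hard models have this margin already for the right side of Eq. 1. Exhaustive search therefore solves them with a number of patients that does not depend on $n$.

The trial size in Theorem 1 is also optimal for $\mathbf V_b=\emptyset$, without any complexity hypothesis.

**Proposition 4.** *Let $\mathbf V_b=\emptyset$, $n\ge18$, $\kappa\ge3$ and $\gamma\le2^{-20}$. Every $\frac1{20}$-competitive algorithm with a finite time bound needs $\Omega(\gamma^{-2})$ trial patients.*

### 3.3 Building Hard Models

We divide the population into strata. In each of a small fraction of them, the covariates hold one-bit shares of a secret bit that is associated with both $X$ and $Y$. A candidate set either determines the secret or is independent of it, and the adjusted mean in that stratum takes one of two values accordingly. The overall adjusted mean is thus a programmable function of the omitted covariates. We program it to match the trial only when they encode a solution of a formula.

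The observational distribution does not depend on the solution, so it can be simulated. In the causal model, the covariates of the solution are colliders and all others are confounders. Most patients follow the two scenarios of Section 1 for one chosen covariate. A competitive predictor therefore reveals one bit of the solution.

The main difficulty is the margin, because even a set that differs from the valid one in a single covariate must fail by $\gamma$. Secret sharing lets one stratum test on the order of $\kappa$ constraints at once, at a redundancy cost of at most $\kappa$. This produces the same ratio $\kappa/\gamma$ as the upper bound.

## 4 RELATED WORK

To our knowledge, no running-time lower bound was known for this prediction problem, and no guarantee improved on enumerating the subsets of the Markov boundary.

**Finding adjustment sets.** With a known graph, an adjustment set can be found in polynomial time (van der Zander et al., 2019). Entner et al. (2013) and Shah et al. (2022) treat unknown graphs by testing candidate sets in observational data. Triantafillou and Cooper (2021) and Triantafillou et al. (2023) score candidates against a trial. Lelova et al. (2025) propose a greedy search in a related transportability setting, where the trial records every covariate. In our hard models all observed variables are pairwise adjacent, so Markov boundary screening removes nothing.

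**Limits of causal inference from data.** The closest hardness result that we know is by Gu et al. (2025), who show that finding an invariant set for two linear environments is NP-hard. Chickering et al. (2004) prove NP-hardness of structure learning. Franquesa Monés et al. (2026) bound the number of independence tests needed by constraint-based methods. Our bounds apply to arbitrary predictors and match an algorithm in the exponent. Fawkes et al. (2025) prove a statistical obstacle to validating observational estimates with a trial. Our obstacle arises where the statistical problem is easy.

**Ideas used from elsewhere.** Margins in faithfulness assumptions are studied by Uhler et al. (2013), and the higher-order nature of M-bias by Ding and Miratrix (2015). Our gadgets are linear secret sharing schemes (Karchmer and Wigderson, 1993). Lemma 11 adapts the injection of Ta-Shma (2015) for the isolation lemma to geometric weights. Grouping Boolean variables into blocks is standard in fine-grained reductions, and encoding blocks by subsets of fixed size follows Cygan et al. (2016).

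## 5 EXAMPLES

The table lists three regimes for $\mathbf V_b=\emptyset$ and $\varepsilon=1/20$. The time lower bounds use Gap-ETH in the first two rows and SETH in the last.

| Redundancy | Margin | Patients | Time |
|---|---|---|---|
| constant $\kappa\ge3$ | small, at least $n^{-1/2}$ | $\Theta(\gamma^{-2})$ | $n^{\Theta(1/\gamma)}$ |
| $3\le\kappa\le\sqrt n$ | small constant | $\Theta(1)$ | $n^{\Theta(\kappa)}$ |
| unrestricted | $1/C_\delta$ | $O_\delta(1)$ | between $2^{(1-\delta)n}$ and $2^n\mathrm{poly}(n)$ |

In the first row, working at the finest margin that $N_e$ patients can resolve costs time $n^{\Theta(\sqrt{N_e})}$.

The last row remains hard when just one covariate $W_i$ is unrecorded. Recording it would make our hard instances easy. A constant number of patients would then reveal the sign of $\mathbb E[XY(-1)^{W_i}]$ in the trial, and that sign determines a competitive rule.

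## 6 CONCLUSIONS

The enumeration in Overlap can be shortened when the covariates have low redundancy relative to the margin. Under Gap-ETH and SETH, the savings cannot be substantially increased in the regimes of Theorems 2 and 3.

The results have limitations. The lower bounds are worst-case, and their constants are small. The hard models have a margin for adjustment faithfulness, but we claim none for their conditional dependences. The upper bound relies on inference queries, whereas the lower bounds also hold without them. We have not determined the optimal dependence on $|\mathbf V_b|$.

## References

Calabro, C., Impagliazzo, R., Kabanets, V., and Paturi, R. (2008). The complexity of unique k-SAT: An isolation lemma for k-CNFs. *JCSS*, 74(3).

Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5.

Cygan, M., et al. (2016). On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3).

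Ding, P. and Miratrix, L. (2015). To adjust or not to adjust? Sensitivity analysis of M-bias and butterfly-bias. *Journal of Causal Inference*, 3(1).

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*.

Entner, D., Hoyer, P., and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.

Fawkes, J., et al. (2025). The hardness of validating observational studies with experimental data. *AISTATS*.

Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv preprint.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *JCSS*, 62(2).

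Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *JCSS*, 63(4).

Karchmer, M. and Wigderson, A. (1993). On span programs. *Structure in Complexity Theory*.

Lelova, K., Cooper, G. F., and Triantafillou, S. (2025). Transportability without graphs: A Bayesian approach to identifying s-admissible backdoor sets. arXiv:2505.12801.

Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Shah, A., Shanmugam, K., and Ahuja, K. (2022). Finding valid adjustments under non-ignorability with minimal DAG knowledge. *AISTATS*.

Ta-Shma, N. (2015). A simple proof of the isolation lemma. *ECCC*.

Triantafillou, S. and Cooper, G. F. (2021). Learning adjustment sets from observational and limited experimental data. *AAAI*.

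Triantafillou, S., Jabbari, F., and Cooper, G. F. (2023). Learning treatment effects from observational and experimental data. *AISTATS*.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41(2).

van der Zander, B., Liśkiewicz, M., and Textor, J. (2019). Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence*, 270.

## A PROOFS

Section A.1 proves the upper bound. Section A.2 shows that a competitive predictor can recover an isolated solution of a combinatorial objective. Sections A.3 and A.4 build such objectives from formulas.

### A.1 Proof of the Upper Bound

**Lemma 5.** *We have $\kappa(P)\le2+n-H(\mathbf V)$. If $\mathbf V$ splits into mutually independent clusters of size at most $s$, then $\kappa(P)\le2s$.*

*Proof.* For $\mathbf F\subseteq\mathbf V\setminus\mathbf S$, we have $\sum_{W\in\mathbf F}H(W\mid\mathbf S,X,Y)\ge H(\mathbf F\mid\mathbf S,X,Y)\ge H(\mathbf F\mid\mathbf S)-2$. Hence

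$$\sum_{W\in\mathbf F}I(W;X,Y\mid\mathbf S)\le2+\sum_{W\in\mathbf F}H(W\mid\mathbf S)-H(\mathbf F\mid\mathbf S).$$

For $\mathbf F=\mathbf V\setminus\mathbf S$, the right side is at most $2+|\mathbf F|-H(\mathbf V)+|\mathbf S|$, which gives the first claim. If $\mathbf F$ has at most one member in each cluster, the right side equals 2. The set $\mathbf V\setminus\mathbf S$ splits into at most $s$ such families. □

**Lemma 6.** *Under Assumption 1(a), if $\mathbf S$ is an adjustment set and $W\in\mathbf V_o\setminus\mathbf S$, then $\Delta(\mathbf S\cup\{W\})\le16\,I(W;X,Y\mid\mathbf S)$.*

*Proof.* Put $\mathbf Z=\mathbf S\cup\{W\}$ and fix $x$. Let $e=P(x\mid\mathbf S)$, $e'=P(x\mid\mathbf Z)$ and $D=\mu_x(\mathbf Z)-\mu_x(\mathbf S)$. Since $\mathbf Z_b=\mathbf S_b$ and $\mathbf S$ is an adjustment set, the term for $x$ in Eq. 1 is at most $\mathbb E|\mathbb E[D\mid\mathbf S]|$.

Let $d$ be the $\ell_1$ distance between $P(X,Y\mid\mathbf Z)$ and $P(X,Y\mid\mathbf S)$. Then $|e-e'|\le d/2$. The variable $f=\mathbf 1\{X=x\}(Y-\mu_x(\mathbf S))$ satisfies $\mathbb E[f\mid\mathbf S]=0$ and $\mathbb E[f\mid\mathbf Z]=e'D$. Given $\mathbf S$, its values lie in an interval of length 2. Thus $|e'D|\le d$, and so $|D|\le4d$. Since $\mathbb E[e'D\mid\mathbf S]=0$,

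$$|\mathbb E[D\mid\mathbf S]|=\frac1e\,\big|\mathbb E[(e-e')D\mid\mathbf S]\big|\le8\,\mathbb E[d^2\mid\mathbf S].$$

Pinsker's inequality gives $\mathbb Ed^2\le2I(W;X,Y\mid\mathbf S)$. □

**Proof of Theorem 1.** If $\mathbf S$ is maximal, then $\Delta(\mathbf S\cup\{W\})\ge\gamma$ for each $W\in\mathbf V_o\setminus\mathbf S$. Summing Lemma 6 gives $\gamma|\mathbf V_o\setminus\mathbf S|\le16\kappa$. By Jensen's inequality, $\mathrm{Acc}$ is monotone on nested adjustment sets. The list therefore contains an adjustment set that attains $\mathrm{Acc}^*$.

If $16k\le n$, there are at most $(4n/(16k))^{16k}\le2^{16\mathcal E}$ choices of $\mathbf V_o\setminus\mathbf Z$. Otherwise there are at most $2^n\le2^{16\mathcal E}$. There are $2^{|\mathbf V_b|}$ choices of $\mathbf Z_b$.

The term for $x$ in Eq. 1 is the $\ell_1$ distance between the vectors

$$\big(\mathbb E[Y_x\mathbf 1\{\mathbf Z_b=\mathbf z_b\}]\big)_{\mathbf z_b}\quad\text{and}\quad\big(\mathbb E[\mu_x(\mathbf Z)\mathbf 1\{\mathbf Z_b=\mathbf z_b\}]\big)_{\mathbf z_b}.$$

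For $\mathbf Z_b=\mathbf V_b$, estimate the first vector by the trial averages of $2Y\mathbf 1\{X=x,\mathbf V_b=\mathbf v_b\}$. Each coordinate has variance at most $2P(\mathbf v_b)/N_e$, so the expected $\ell_1$ error is at most $(2^{|\mathbf V_b|+1}/N_e)^{1/2}$. By Markov's inequality, the stated trial size gives error at most $\gamma/5$ for both $x$, except with probability $\varepsilon/8$. Marginalizing to any $\mathbf Z_b$ does not increase this error.

Estimate the second vector and $\mathrm{Acc}(\mathbf Z)$ by averaging over one observational sample, with $\mu_x$ computed from inference queries. A record has $P(\mathbf v)<\xi2^{-n}$ with probability at most $\xi$. For every other record, queries of cost $O(n+\log(1/\xi))$ give $\mu_x(\mathbf z)$ to within $\xi$. Apply Hoeffding's inequality and a union bound over the sets and coordinates. A polynomial sample size and an inverse polynomial $\xi\le\varepsilon/4$ give errors at most $\gamma/5$ and $\varepsilon/4$, respectively, except with probability $\varepsilon/8$. We include in this exception the event that the new patient has $P(\mathbf v)<\xi2^{-n}$.

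Outside these exceptions, the kept sets are exactly the listed adjustment sets. The chosen set has accuracy at least $\mathrm{Acc}^*-\varepsilon/2$, and using an approximation of $\mu_x$ loses at most $\xi$. The total loss is at most $\varepsilon$. □

### A.2 From Objectives to Causal Models

**Definition 2 (Gadgets and objectives).** A *gadget* is a subspace $C\subseteq\mathbb F_2^m$ together with a linear form $a$ on $\mathbb F_2^m$ that is not identically zero on $C$. For $R\subseteq[m]$, put $h(R)=1$ if some $w\in C$ with support in $R$ has $a(w)=1$, and $h(R)=0$ otherwise.

An *objective* with $M_0$ terms and weight at most $\Lambda$ is a function

$$\Phi(R)=\lambda_0+\sum_{j=1}^{M_0}\lambda_jh_j(R),\qquad\sum_{j\ge1}|\lambda_j|\le\Lambda,$$

where each $h_j$ comes from a gadget. A set $R^*$ is *$\Gamma$-isolated* if $|\Phi(R)-\Phi(R^*)|\ge\Gamma$ for all $R\ne R^*$. This forces $\Gamma\le\Lambda$.

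Let $\mathbf W$ be uniform on $C$, so that $a(\mathbf W)$ is a fair bit. If $h(R)=1$, this bit is independent of the coordinates outside $R$, because adding the witness $w$ flips the bit and fixes those coordinates. If $h(R)=0$, those coordinates determine the bit. Also, $h([m])=1$.

For the rest of this section, fix $\kappa\ge3$, an objective $\Phi$ and a $\Gamma$-isolated set $R^*$. Assume that the gadgets have codimension at most $\kappa$, that $\Lambda$ and the coefficients are rationals of $\mathrm{poly}(n)$ bits, and that

$$n\ge m+\log M_0+17,\qquad \Gamma/\Lambda\ge2^{20}\gamma.\tag{2}$$

Also fix a coordinate $i\in[m]$.

**The observational distribution $P_0$.** Let $M$ be the power of two in $[2M_0,4M_0)$. We distribute the terms among $M$ strata. Term $j$ receives $n_j=\lceil M|\lambda_j|/(2\Lambda)\rceil$ strata, each with its gadget and the coefficient $\sigma=M\lambda_j/(2\Lambda n_j)\in[-1,1]$. This uses at most $M/2+M_0\le M$ strata. The remaining strata receive the first gadget and $\sigma=0$. Indexing strata by $\ell$, we have

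$$\frac1M\sum_\ell\sigma_\ell\,(1-h_\ell(R))=\frac{\Phi([m])-\Phi(R)}{2\Lambda}.\tag{3}$$

Let $\mathbf V=(\mathbf J,\mathbf W)$, where $\mathbf W\in\mathbb F_2^m$ and $\mathbf J$ consists of $n-m$ uniform bits. Set

$$P_0(x,y\mid\mathbf v)=\tfrac14\big(1+xf_1(\mathbf v)+yf_2(\mathbf v)+xyf_3(\mathbf v)\big).$$

The value of $\mathbf J$ selects one of three regions.

- **Anchor region:** $J_1=\dots=J_6=0$, of probability $\rho_1=2^{-6}$. Here $\mathbf W$ is uniform, $f_1=f_2=\frac13(-1)^{J_7+\dots+J_{n-m}}$ and $f_3=0$.
- **Gadget region:** $J_1=\dots=J_{15}=1$, of probability $\rho_2=2^{-15}$. The next $\log M$ bits select a stratum $\ell$. Here $\mathbf W$ is uniform on $C_\ell$, $f_1=\frac13(-1)^{a_\ell(\mathbf W)}$, $f_2=\sigma_\ell f_1$ and $f_3=0$.
- **Main region:** the rest, of probability $\beta>0.984$. Here $\mathbf W$ is uniform, $f_1=f_2=0$ and $f_3=\frac14(-1)^{W_i}$.

These formulas define a strictly positive $P_0(x,y\mid\mathbf v)$ for every $\mathbf v$, with $P_0(x\mid\mathbf v)\ge1/3$. By Lemma 5, $\kappa(P_0)\le2+\rho_2\kappa<\kappa$. The distribution $P_0$ does not depend on $R^*$.

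**Lemma 7.** *If $P(x\mid\mathbf v)\ge1/3$ on the support of $P$, then $|\psi_x^P(\mathbf Z)-\psi_x^{P'}(\mathbf Z)|\le7\|P-P'\|_1$ for all $P'$ and $\mathbf Z$. Undefined conditional means are taken to be zero.*

*Proof.* For each $\mathbf z$, write $p=P(\mathbf z)$, $e=P(x,\mathbf z)$ and $\mu=\mu_x(\mathbf z)$, with primes for $P'$. Since $p\le3e$,

$$|p\mu-p'\mu'|\le|p-p'|+3e|\mu-\mu'|\le|p-p'|+3|e\mu-e'\mu'|+3|e-e'|.$$

Each of the three absolute differences on the right sums over $\mathbf z$ to at most $\|P-P'\|_1$. □

Put $\mathbf S=\mathbf J\cup\{W_l:l\notin R^*\}$.

**Lemma 8.** *Under $P_0$, if $\mathbf Z=\mathbf J\cup\{W_l:l\notin R\}$, then*

$$\psi_x(\mathbf Z)=-\frac x8\left(\rho_1+\rho_2\frac{\Phi([m])-\Phi(R)}{2\Lambda}\right).\tag{4}$$

*Moreover, $|\psi_x(\mathbf Z)-\psi_x(\mathbf S)|\ge2\gamma$ for every $\mathbf Z\subseteq\mathbf V$ other than $\mathbf S$.*

*Proof.* With $\bar f_r=\mathbb E[f_r\mid\mathbf Z]$, we have $\mu_x(\mathbf Z)=(\bar f_2+x\bar f_3)/(1+x\bar f_1)$. Any symmetric random variable $F$ with $|F|\le1/3$ satisfies

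$$\mathbb E\frac F{1+xF}=-x\,\mathbb E\frac{F^2}{1-F^2},\tag{5}$$

which equals $-x/8$ if $|F|=1/3$.

Suppose first that $\mathbf Z\supseteq\mathbf J$. The mean of $\mu_x(\mathbf Z)$ is $-x/8$ in the anchor region and zero in the main region. In stratum $\ell$ it is $-x\sigma_\ell(1-h_\ell(R))/8$. Eq. 3 now gives Eq. 4. For $R\ne R^*$, the distance from $\psi_x(\mathbf S)$ is at least $2^{-19}\Gamma/\Lambda\ge2\gamma$.

Suppose next that $\mathbf Z\not\supseteq\mathbf J$. Let $P'$ treat the gadget region as part of the main region, so that $\|P_0-P'\|_1\le2\rho_2$. Under $P'$ the covariates are uniform, $\bar f_1=\bar f_2$ depends only on $\mathbf J$, and the term containing $\bar f_3$ has mean zero.

If $\mathbf Z$ omits one of $J_7,\dots,J_{n-m}$, then $\bar f_1=0$. Otherwise it omits $s\ge1$ of the first six bits, and $\bar f_1$ is symmetric with $\mathbb E\bar f_1^2=2^{-s}\rho_1/9$. In both cases Eq. 5 gives $|\psi^{P'}_x(\mathbf Z)|\le\rho_1/16$.

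By Lemma 7, $|\psi_x(\mathbf Z)|\le\rho_1/16+14\rho_2$ under $P_0$. Eq. 4 gives $|\psi_x(\mathbf S)|\ge(\rho_1-\rho_2)/8$. The distance is therefore at least $\rho_1/16-15\rho_2>2^{-11}$. This exceeds $2\gamma$, since Eq. 2 implies $\gamma\le2^{-20}$. □

**The post-intervention distribution.** Let $\eta=-1$ if $i\in R^*$ and $\eta=+1$ otherwise. Write $\mathbf s$ for the restriction of $\mathbf v$ to $\mathbf S$, and define

$$Q_x(\mathbf v,y)=\begin{cases}\frac12P_0(\mathbf v)\big(1+\frac14\eta xy(-1)^{w_i}\big)&\text{in the main region},\\[3pt] P_0(\mathbf v,x,y)+P_0(\mathbf v,X=-x)\,P_0(y\mid x,\mathbf s)&\text{elsewhere}.\end{cases}\tag{6}$$

**Lemma 9.** *For every $\tau>0$ there is a causal model with the following properties:*

- *It belongs to $\mathcal M(n,\kappa,\gamma)$ for every choice of $\mathbf V_b$.*
- *Its only adjustment set is $\mathbf S$.*
- *Its laws of $(\mathbf V,X,Y)$ and $(\mathbf V,Y_x)$ are within $\tau$ of $P_0$ and $Q_x$ in $\ell_1$.*

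*Proof.* *The graph.* Introduce latent variables $U\in\{\pm1\}$ and $U'=(U'_{+1},U'_{-1})\in\{\pm1\}^2$. Take the complete DAG in the order $\mathbf S,U,U',\mathbf W_{R^*}$ and delete the edge $U\to U'$. Add $U\to X$, $X\to Y$ and $U'\to Y$.

Omitting any $V\in\mathbf S$ leaves $X\leftarrow U\leftarrow V\to U'\to Y$ open. Including any $W\in\mathbf W_{R^*}$ opens $X\leftarrow U\to W\leftarrow U'\to Y$. The set $\mathbf S$ itself blocks every backdoor path. Indeed, after $U$ such a path either enters $\mathbf S$ at a non-collider, or enters $\mathbf W_{R^*}$ and meets a collider with no descendant in $\mathbf S$. Thus $\mathbf S$ is the only adjustment set.

*The parameters.* Any law of $(\mathbf V,U,U')$ with $U\perp U'\mid\mathbf S$ factorizes over the graph on these variables. Given such a law, we set $X=U$ and $Y=U'_X$, so that $Y_x=U'_x$.

Obtain a strictly positive $P_\xi$ from $P_0$ by mixing the law of $\mathbf V$ with the uniform law, with weight $\xi$, and keeping $P_0(x,y\mid\mathbf v)$. This leaves the main region unchanged. Give the event $\{\mathbf V=\mathbf v,\,U=x,\,U'=(y_{+1},y_{-1})\}$ the probability

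$$P_\xi(\mathbf v,x,y_x)\,P_\xi(y_{-x}\mid X=-x,\mathbf s).\tag{7}$$

The one exception is the main region when $i\in R^*$, where we use

$$\tfrac18P_\xi(\mathbf v)\Big(1+\tfrac14(-1)^{w_i}\,x\,(y_x+3y_{-x})\Big).\tag{8}$$

Both expressions are nonnegative and sum over $y_{-x}$ to $P_\xi(\mathbf v,x,y_x)$. The observational law is therefore $P_\xi$.

Summing Eq. 7 over $\mathbf w_{R^*}$ gives $P_\xi(\mathbf s,x)\prod_{x'}P_\xi(y_{x'}\mid x',\mathbf s)$. Summing Eq. 8 over $w_i$ removes all dependence on $(x,y_{+1},y_{-1})$. Hence $U\perp U'\mid\mathbf S$.

In the main region, Eq. 7 with $i\notin R^*$ gives $\mathbb E[U'_x\mid\mathbf v]=\frac14x(-1)^{w_i}$. Eq. 8 gives $\frac12(\frac14-\frac34)x(-1)^{w_i}=-\frac14x(-1)^{w_i}$. Both agree with Eq. 6. Elsewhere, summing Eq. 7 gives the second line of Eq. 6 with $P_\xi$ in place of $P_0$. This tends to $Q_x$ as $\xi\to0$, because the conditional probabilities converge where $P_0(\mathbf s)>0$ and the remaining mass vanishes.

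*Faithfulness.* For any DAG on finite variables with at least two states each, the unfaithful parameters have Lebesgue measure zero (Meek, 1995). Fix a small $\xi$, and then move the parameters by a sufficiently small amount to faithful ones. The observed law is then a perfect map for $\mathcal G$.

All the laws involved are continuous in the parameters. Since $P_\xi$ is strictly positive, strict positivity and the propensity bound $1/4$ are preserved. So is $\kappa(P)<\kappa$. In the perturbed model, $\mathbb EY_x=\psi_x(\mathbf S)$ holds exactly. Lemmas 7 and 8 and Eq. 1 then give $\Delta(\mathbf Z)\ge\gamma$ for all $\mathbf Z\ne\mathbf S$. □

**Lemma 10.** *Suppose that a $\frac1{20}$-competitive algorithm for $\mathcal M(n,\kappa,\gamma)$ runs in time $T$. Given the terms of $\Phi$ and $\Lambda$, one can find $R^*$ with probability at least $2/3$ in time $T\,M_0\,\mathrm{poly}(n)$ in either of these cases:*

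- *(a) The algorithm handles $\mathbf V_b=\emptyset$, and the number $\Phi(R^*)$ is given.*
- *(b) The algorithm handles $|\mathbf V_o|=1$, and all the values $h_j(R^*)$ are given.*

*Proof.* For each $i$, we simulate the algorithm on $P_0$ and $Q_x$.

Sampling from $P_0$ requires only $\Phi$, $\Lambda$ and $i$. Each marginal of $P_0$ is a combination of $O(M)$ character sums over affine subspaces, so Gaussian elimination computes it exactly. We answer a query of cost $t$ to within $2^{-t-1}$.

In case (a), a trial outcome has mean $\psi_x(\mathbf S)$, which Eq. 4 provides. In case (b), we take $\mathbf V_o=\{W_i\}$. Summing over $w_i$ removes $\eta$ from the first line of Eq. 6. In the second line, $P_0(y\mid x,\mathbf s)$ equals $1/2$ in gadget strata with $h_\ell(R^*)=1$, and equals $P_0(y\mid x,\mathbf v)$ otherwise. In both cases we can therefore sample the trial.

Draw a new patient from $P_0$ and a uniform $x$, and let $\hat Y$ be the algorithm's guess. Put

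$$\chi=\mathbb E\big[\hat Y\,x(-1)^{W_i}\,\mathbf 1\{\text{main region}\}\big].$$

By Eq. 6, the accuracy under $Q_x$ is at most $\frac12+\frac{\eta\chi}8+\frac{1-\beta}2$.

Now apply Lemma 9 with $\tau<2^{-T-1}$. Our query answers are valid for that model, and the simulated samples are within $O(T\tau)$ of genuine ones in total variation. In that model $\mathrm{Acc}^*\ge\frac12$. If $\eta=+1$, then $W_i\in\mathbf S$, and so $\mathrm{Acc}^*\ge\frac12+\frac\beta8-\tau$. Competitiveness, with $\tau\to0$, gives

$$\eta=+1:\ \ \chi\ge0.6-5(1-\beta)>0.52,\qquad\quad \eta=-1:\ \ \chi\le0.4+4(1-\beta)<0.47.\tag{9}$$

Averaging $O(\log(2m))$ independent runs decides whether $i\in R^*$, with error probability at most $1/(3m)$. □

**Proof of Proposition 4.** Take $m=i=1$, $\Phi(R)=\mathbf 1\{1\in R\}$ and a rational $\Lambda\ge1$ between $2^{-21}/\gamma$ and $2^{-20}/\gamma$. Both $\emptyset$ and $\{1\}$ are 1-isolated, and Eq. 2 holds. The bit length of $\Lambda$ plays no role in Eq. 9.

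The two simulations share $P_0$ and all query answers. By Eq. 4, their trial means differ by at most $4\gamma$ and lie in $[-1/8,1/8]$. The two trials therefore have Kullback–Leibler divergence $O(N_e\gamma^2)$. By Eq. 9, their total variation distance is at least $0.025$. Pinsker's inequality gives $N_e=\Omega(\gamma^{-2})$. □

### A.3 Proof of the Gap-ETH Bound

We may take $\varepsilon_0$ rational. Fix an integer $A\ge1$ and a rational $\delta_0\in(0,1/2)$. Put $\alpha=\varepsilon_0/(8A)$, and let $\zeta$ be a rational with $H_2(\delta_0)+\delta_0\le\zeta\le2(H_2(\delta_0)+\delta_0)$, where $H_2$ is the binary entropy.

Let $\varphi$ be a 3-CNF with at most $L$ variables and at most $L$ clauses. Let $K,b,g$ be positive integers with $L\le Kb\le8L$, $b\ge A$ and $g\mid K$. Pad the variables and split them into $K$ blocks of $b$ bits.

We use $m=K2^b$ coordinates $(t,u)\in[K]\times\mathbb F_2^b$. Write $R_t=\{u:(t,u)\in R\}$. Call $R$ *proper* if every $R_t$ is a singleton, so that proper sets correspond to assignments. Let $\mathrm{dist}(R,R')$ be the number of blocks with $R_t\ne R'_t$.

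**Lemma 11.** *There is a randomized construction of an objective $\Phi$ with weight at most $30K$, with $O(m)\,2^{4\zeta Kb}$ terms, and with gadgets of codimension at most $g$. It takes time $\mathrm{poly}(m)\,2^{4\zeta Kb}$. If $\varphi$ is satisfiable, then with probability at least $2^{-(4/A+4\zeta)Kb}$ there is a proper set $R^*$ such that:*

- *$R^*$ is $\alpha\delta_0g$-isolated;*
- *$R^*$ violates at most $\varepsilon_0L$ clauses;*
- *$\Phi(R^*)$ lies in a known list of $(L+1)(KA+1)$ numbers.*

*Proof.* The function $\mathrm{hit}_T(R)=\mathbf 1\{R\cap T\ne\emptyset\}$ comes from a gadget of codimension zero, whose form is the parity on $T$. Terms that vanish identically are dropped throughout.

*Step 1: isolation among proper sets.* Let $\theta=2^{-\lceil b/A\rceil}$. Draw independent weights $\omega(t,u)\in\{0,\dots,A\}$ with

$$\Pr[\omega=0]=\theta^A,\qquad\Pr[\omega=s]=(1-\theta)\theta^{A-s}\quad(1\le s\le A).$$

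For a clause $c$, let $T_c$ consist of the pairs $(t,u)$ that make one of its literals true. Define

$$\Phi_1=\frac1b\sum_c(1-\mathrm{hit}_{T_c})+\alpha\sum_t\sum_{s=1}^A\big(1-\mathrm{hit}_{\{(t,u):\,\omega(t,u)<s\}}\big).$$

On a proper set, this is the number of violated clauses divided by $b$, plus $\alpha$ times the total weight.

Since $\theta^A\le2^{-b}$, no weight is zero with probability at least $(1-2^{-b})^{K2^b}\ge4^{-K}$. For each such $\omega$, fix a proper minimizer $R^*$ of $\Phi_1$. Lower its $K$ weights by one to obtain $\omega'$. Under $\omega'$,

$$\Phi_1(R)\ge\Phi_1(R^*)+\alpha\,\mathrm{dist}(R,R^*)\quad\text{for all proper }R.\tag{10}$$

The map $\omega\mapsto\omega'$ is injective, because $R^*$ is the unique proper minimizer under $\omega'$. Also $\Pr[\omega']\ge\theta^K\Pr[\omega]$. Hence Eq. 10 holds for some $R^*$ with probability at least $(\theta/4)^K\ge2^{-4Kb/A}$.

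Assume this event from now on. Comparison with a satisfying assignment shows that $R^*$ violates at most $\alpha AKb\le\varepsilon_0L$ clauses. The value $\Phi_1(R^*)$ has at most $(L+1)(KA+1)$ possibilities. All penalties added below vanish at $R^*$.

*Step 2: improper sets.* Let $T_{t,r,e}=\{(t,u):r\cdot u=e\}$, and define

$$p_t=1-2\,\mathrm{hit}_{\{t\}\times\mathbb F_2^b}+2^{-b}\sum_{r\in\mathbb F_2^b}\big(\mathrm{hit}_{T_{t,r,0}}+\mathrm{hit}_{T_{t,r,1}}\big).$$

This equals 1 if $R_t$ is empty and 0 if it is a singleton. Otherwise it is at least $1/2$, since half of all $r$ separate any two distinct elements.

Let $d_t$ be the number of clauses that touch block $t$, and put

$$\Phi_2=\Phi_1+2\sum_t(d_t/b+\alpha A+\alpha)\,p_t.$$

Replacing an improper block $R_t$ by $R^*_t$ changes $\Phi_1$ by at most $d_t/b+\alpha A$, and so lowers $\Phi_2$ by at least $\alpha$. Together with Eq. 10, this gives

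$$\Phi_2(R)\ge\Phi_2(R^*)+\alpha\,\mathrm{dist}(R,R^*)\quad\text{for all }R.\tag{11}$$

Since $\sum_td_t\le3L\le3Kb$ and $\alpha A\le1/8$, the weight of $\Phi_2$ is at most $28K$. If $\delta_0g<1$, we take $\Phi=\Phi_2$ and are done.

*Step 3: sets close to $R^*$.* Suppose $\delta_0g\ge1$. Split the blocks into groups of size $g$. Put $q=\lceil\zeta gb\rceil+1$, so that $q+1\le4\zeta gb$. Draw independent uniform labels $\pi(t,u)\in\mathbb F_2^q$.

A *selection* for a group $B$ is a tuple $(u_t)_{t\in B}$, and its label is $\sum_{t\in B}\pi(t,u_t)$. Call $B$ *good* if the selection of $R^*$ has label zero, and no other selection that differs from it in at most $\delta_0g$ blocks has label zero.

There are at most $2^{H_2(\delta_0)g+\delta_0gb}\le2^{q-1}$ such other selections. Each has a uniform label, independent of the label of the selection of $R^*$. So $B$ is good with probability at least $2^{-q-1}$. All groups are good with probability at least $2^{-4\zeta Kb}$, and we assume that they are.

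For $r\in\mathbb F_2^q$ and $e\in\mathbb F_2$, consider the subspace of vectors $w$ satisfying two conditions. First, the parities $\sum_uw(t,u)$ for $t\in B$ have a common value $a(w)$. Second,

$$\sum_{t\in B}\sum_u w(t,u)\,\big(r\cdot\pi(t,u)\big)=e\,a(w).$$

This subspace has codimension at most $g$. Let $h_{B,r,e}$ be the associated function.

We claim that $h_{B,r,e}(R)=1$ exactly when $R$ contains a selection whose label has inner product $e$ with $r$. The indicator vector of such a selection is a witness. Conversely, a witness has an odd number of ones in each block of $B$. Among an odd number of bits, at least one equals their sum modulo 2. In each block we can therefore keep a single coordinate without changing the left side of the displayed equation. This proves the claim.

Define the nonnegative penalty $p_B$ and the final objective by

$$p_B=2^{-q}\sum_r(1-h_{B,r,0}+h_{B,r,1}),\qquad\Phi=\Phi_2+g\sum_Bp_B.$$

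The added weight is at most $2K$, and $p_B(R^*)=0$.

Let $R\ne R^*$. If $\mathrm{dist}(R,R^*)>\delta_0g$, Eq. 11 gives the required gap. Otherwise, take a group $B$ in which $R$ differs from $R^*$. If some $R_t$ with $t\in B$ is empty, then $p_B(R)=1$. If none is empty, $R$ contains a selection that differs from that of $R^*$ in at least one and at most $\delta_0g$ blocks. Its label is nonzero, so $p_B(R)\ge1/2$. In both cases the gap is at least $g/2\ge\alpha\delta_0g$. □

**Proof of Theorem 2.** Choose $A$ and $\delta_0$ so that $8(4/A+8\zeta)\le c_0/4$. Put $c_1=\min(2^{-A-5},2^{-26}\alpha\delta_0)$. The constants $c$ and $\gamma_0\le c_1$ are chosen last. Suppose that a competitive algorithm runs in time $O(2^{c\mathcal E})$.

Put $b(n)=\lceil\log(4n/k)\rceil+A$. Given $\varphi$ with $L$ large, let $n$ be least with $c_1kb\ge2L$. It exists because $kb\to\infty$, and it grows with $L$.

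The function $k\log(2^{A+2}n/k)$ is homogeneous of degree one, and increases in $n$ and in $k\le n$. Since $k(n)\le2k(n-1)$, it at most doubles from $n-1$ to $n$. Rounding $b$ costs at most another factor of two. Thus $2L\le c_1kb\le8L$. Also $k\ge1/\gamma_0\ge1/c_1$ for large $L$. Set

$$g=\min(\lfloor\kappa\rfloor,\lfloor c_1k\rfloor),\qquad K=g\lfloor c_1k/g\rfloor.$$

Then $c_1k/2\le K\le c_1k$, so $L\le Kb\le8L$ and Lemma 11 applies, with codimension at most $\kappa$.

We check Eq. 2. If $g=\lfloor\kappa\rfloor$, then $K/g\le2c_1/\gamma$. Otherwise $K/g=1$, and the same bound holds. Hence

$$\frac\Gamma\Lambda=\frac{\alpha\delta_0g}{30K}\ge\frac{\alpha\delta_0\gamma}{60c_1}\ge2^{20}\gamma.$$

Moreover, $m=K2^b\le c_12^{A+3}n\le n/4$, and $\log M_0\le n/4+O(\log n)$. So Eq. 2 holds for large $L$.

Now draw $O(2^{(4/A+4\zeta)Kb})$ objectives. For each objective and each candidate value of $\Phi(R^*)$, run Lemma 10(a), stopping at its time bound. Accept if some output is an assignment that violates at most $\varepsilon_0L$ clauses. This accepts a satisfiable formula with probability at least $2/3$, and never accepts a formula of the other kind.

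Since $\mathcal E\le kb\le8L/c_1$, the total time is at most

$$2^{c_0L/4}\cdot2^{8cL/c_1}\cdot n^{O(1)},$$

where the degree of the polynomial is an absolute constant. Finally,

$$\log n\le\log k+\mathcal E/k\le O(\log L)+8\gamma_0L/c_1.$$

For small enough $c$ and $\gamma_0$, the total time is $O(2^{c_0L})$. This contradicts Gap-ETH. □

### A.4 Proof of the SETH Bound

We use two published results.

- Randomized SETH implies the same statement for formulas promised to have at most one satisfying assignment (Calabro et al., 2008).
- For every $w$ and $\epsilon>0$, a $w$-CNF on $\nu$ variables can be written, in time $2^{\epsilon\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\epsilon\nu}$ $w$-CNFs on the same variables with $O_{w,\epsilon}(\nu)$ clauses each (Impagliazzo et al., 2001).

Each formula in the disjunction inherits the promise. Branching on its $\epsilon\nu$ most frequent variables leaves every variable with a bounded number of occurrences. Taking $\epsilon=\delta/8$ gives the following consequence of SETH.

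(∗) For some constants $w,w'$, no randomized algorithm running in time $O(2^{(1-\delta/2)\nu})$ finds the solution of every uniquely satisfiable $w$-CNF in which each variable occurs at most $w'$ times.

**Proof of Theorem 3.** All implicit constants here may depend on $\delta$. Choose integers $s,p$ with $\binom{2p}p\ge2^s$ and $2p\le(1+\delta/2)s$. Take a formula as in (∗), and pad it with forced variables so that $s$ divides $\nu$.

Split the variables into blocks of size $s$, and give each block $2p$ coordinates. Encode the assignments of a block by distinct $p$-subsets of its coordinates. This uses $m\le(1+\delta/2)\nu$ coordinates. Put $n=m+2\lceil\log m\rceil$.

We impose two kinds of constraints on $R\subseteq[m]$.

- $R$ must *meet* every $(p+1)$-subset of every block.
- $R$ must *not contain* any $(p+1)$-subset of a block, or any $p$-subset of a block that encodes no assignment. For each clause, and each assignment to the blocks it touches that violates it, $R$ must also not contain the union of the encodings.

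The constraints on $(p+1)$-subsets force exactly $p$ elements in each block. Hence exactly one set $R^*$ satisfies all the constraints, namely the encoding of the solution.

Every constraint set has bounded size, and every coordinate lies in a bounded number of them. Greedy coloring splits the constraints of each kind into $O(1)$ classes of pairwise disjoint sets. Let $s_0$ bound the sizes of the sets, and take $C_\delta\ge s_0$. Cut each class into batches of at most $\lfloor\kappa/s_0\rfloor$ sets. This gives $M_0=O(n/\kappa)$ batches, and we build one gadget for each.

- For a batch of the first kind, $C$ requires all its sets to have the same parity, and $a$ is that parity. By disjointness, $h(R)=1$ exactly when $R$ meets every set in the batch.
- For a batch of the second kind, $C$ requires the vector to be constant on each set, and $a$ is the sum of those constants. Then $h(R)=1$ exactly when $R$ contains some set in the batch.

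Both gadgets have codimension at most $\kappa$.

Let $\Phi$ be the sum of $1-h$ over batches of the first kind and of $h$ over batches of the second kind. It counts the violated batches. So $R^*$ is 1-isolated, and we may take $\Lambda=M_0$. The value $\Phi(R^*)=0$ is known. So is every $h_j(R^*)$, which equals one for the first kind and zero for the second.

If $C_\delta$ is large enough, then $\gamma\le\kappa/(C_\delta n)$ implies Eq. 2 for large $\nu$. In either case of the theorem, Lemma 10 turns a competitive algorithm with time $O(2^{(1-\delta)n})$ into an algorithm that finds the solution in time

$$2^{(1-\delta)(1+\delta/2)\nu}\,\mathrm{poly}(\nu)=O\big(2^{(1-\delta/2)\nu}\big).$$

This contradicts (∗). □
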